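# Social Tie Structure and the Limits of Distributed Power Control: Tight Round Bounds for Social Group Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social group utility maximization (SGUM) power control game of Chen, Gong, Yang and Zhang, best response updates converge to a socially-aware Nash equilibrium (SNE). We determine how far this procedure can be accelerated. We count rounds of unrestricted messages between interfering users, and we measure accuracy in transmit power. Let $\Lambda$ bound the ratio of interference plus noise to noise when all users are selfish. For small $\varepsilon$, best response reaches relative accuracy $\varepsilon$ in $O(\sqrt\Lambda\ln(1/\varepsilon))$ rounds. For large $\Lambda$, no distributed algorithm has a better worst-case order, even if each user has at most two friends. Next, suppose that each user's ties to the users it disturbs differ by a relative amount of at most $\delta$. For large $\Lambda$ and $N\ge\Lambda^2$ users, the optimal worst-case number of rounds for a factor-two approximation is
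$$\Theta\Big(\min\big\{\sqrt\Lambda,\ \delta\sqrt\Lambda+\Lambda^{1/4}\sqrt{\ln N}\big\}\Big).$$
For $N$ polynomial in $\Lambda$, the interior of the SGUM continuum is therefore polynomially harder than both of its ends. Finally, computing the high-SNR exponent of an SNE power is PosSLP-hard, even with binary gains and ties and at most three friends per user.

## I. Introduction

The SGUM framework of Chen, Gong, Yang and Zhang [1] lets each wireless user maximize its own utility plus a weighted sum of its friends' utilities. Zero ties give the non-cooperative game, and unit ties give network utility maximization (NUM). For power control, [1, Sec. V] solves the two-user game in closed form. For more users it establishes that an SNE exists and that best response updates converge. It gives no convergence rate, and it notes that no closed form is available.

The simulations in [1] show welfare moving steadily from one end of the continuum to the other. It is natural to ask whether the effort needed to reach the SNE also lies between its values at the two ends. We show that it does not.

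We consider algorithms in which interfering users exchange arbitrary messages in rounds, and each user must approximate its own SNE power. The governing physical quantity is the interference level $\Lambda$. Our results are as follows.

- **Best response is worst-case optimal.** For small $\varepsilon$ it takes $O(\sqrt\Lambda\ln(1/\varepsilon))$ rounds on every network (Theorem 1). For large $\Lambda$, every distributed algorithm needs this order on some bounded-degree network with symmetric binary ties (Theorem 2).
- **Partiality determines the possible speedup.** The spread $\delta$ measures how unequally a user treats those it disturbs. For factor-two accuracy, large $\Lambda$ and $N\ge\Lambda^2$, we determine the round complexity up to a constant factor, jointly in $N$, $\Lambda$ and $\delta$ (Theorems 3 and 4). When $N$ is polynomial in $\Lambda$, NUM takes $\Theta(\Lambda^{1/4}\sqrt{\ln\Lambda})$ rounds, while ties in $[0.99,1]$ already require $\Theta(\sqrt\Lambda)$.
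- **A closed form faces a computational obstacle.** Deciding whether a user's equilibrium power has high-SNR exponent $0$ or $1$ is as hard as deciding the sign of an arithmetic circuit (Theorem 5).

The intuition for the round bounds is that a disturbance spreads like a random walk with lifetime $\sqrt\Lambda$. Impartial users make the walk reversible, whereas partial users can give it a drift.

Section II reviews earlier work, and Section III sets up the model. Sections IV and V treat arbitrary and nearly uniform ties, and Section VI treats the high-SNR limit. Section VII discusses limitations and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

Existence, uniqueness and convergence for maps of the kind studied here follow from Yates's theory of standard interference functions [2]. We claim no novelty for these qualitative facts. Huang, Berry and Honig [3] prove convergence of distributed power control with interference prices. Geometric rates for contractive or concave interference maps appear in [4], [5]. In our setting, the direct contraction estimate uses the fact that noise is at least a $1/\Lambda$ fraction of interference plus noise, and gives a factor $1-1/\Lambda$ per step. Theorem 1 improves this to the optimal time scale $\sqrt\Lambda$. We know of no earlier round lower bound for the SGUM game.

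Our communication model is the LOCAL model, and indistinguishability is the standard way to prove lower bounds in it [6], [7]. Square-root acceleration and decay of sensitivity are known in convex network optimization [8], [9]. Those analyses rest on a common objective, which the SGUM game generally lacks. Recent algorithms for max-norm contractions, such as [10], concern centralized computation and do not address locality.

Three known ideas enter the proofs of Theorems 3 and 4. The first is that reversible chains move at most diffusively, up to a volume factor [11], and that volume growth can attain this factor [12]; see [13] for a non-reversible extension. The second is to bound probability currents by entropy production, as in the speed limit of Shiraishi, Funo and Saito [14]. The third is the Keller–Osserman principle that superlinear absorption gives interior bounds independent of boundary values [15]. What makes them applicable is an exact linear equation for the difference of two equilibria (Lemma 1).

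PosSLP was introduced in [16] and remains a benchmark for exact computation in games [17]. Our reduction borrows paired signals with a common scale from Etessami and Yannakakis [18]. It also simulates multiplication by a Taylor expansion at very small scales, as in [19]. The equilibrium gates are specific to SGUM.

## III. A Distributed Model for SGUM Based Power Control

### A. SGUM Game Formulation

There are $N\ge2$ users, each a transmitter–receiver pair. User $i$ has power $p_i>0$, direct gain $h_i>0$, noise $n_i>0$ and unit cost $c_i>0$. The gain from transmitter $i$ to receiver $j\ne i$ is $g_{ij}\ge0$, and $g_{ii}=0$. The tie from $i$ to $j$ is $w_{ij}\in[0,1]$, and $j$ is a *friend* of $i$ if $w_{ij}>0$. Following [1], put
$$I_j(p)=n_j+\sum_k g_{kj}p_k,\qquad U_i=\ln\frac{h_ip_i}{I_i(p)}-c_ip_i,\qquad S_i=U_i+\sum_{j\ne i}w_{ij}U_j .$$
An SNE is a Nash equilibrium for the payoffs $S_i$.

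The quantity $p_i\,\partial S_i/\partial p_i$ decreases strictly from $1$ to $-\infty$ as $p_i$ grows. Hence the best response of user $i$ is the unique root of
$$c_ip_i+\sum_j w_{ij}\frac{g_{ij}p_i}{I_j(p)}=1, \tag{1}$$
and it is nondecreasing in the other powers. We use (1) as the definition also when some other powers are zero.

For a positive vector $I$, define
$$T_k(I)=\Big(c_k+\sum_l \frac{w_{kl}g_{kl}}{I_l}\Big)^{-1},\qquad \Psi_j(I)=n_j+\sum_k g_{kj}T_k(I).$$
Both maps are nondecreasing. The SNEs are exactly the profiles $T(I)$ with $I=\Psi(I)$.

### B. Interference Level and Tie Spread

A selfish user transmits at power $1/c_i$.

**Definition 1.** A network has *interference level* at most $\Lambda\ge1$ if $n_j+\sum_k g_{kj}/c_k\le\Lambda n_j$ for all $j$. It has *spread* at most $\delta\in[0,1]$ if $w_{ij}\ge(1-\delta)w_{il}$ whenever $g_{ij}>0$ and $g_{il}>0$.

Both ends of the SGUM continuum have spread $0$, and spread at most $1$ is no restriction. We always have $n\le\Psi(I)\le\Lambda n$ coordinatewise.

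For a positive vector $I$ and $p=T(I)$, write
$$s_{kj}=\frac{g_{kj}p_k}{I_j},\qquad \theta_k=c_kp_k,\qquad \nu_j=\frac{n_j}{I_j},\qquad \bar\theta_j=\sum_k s_{kj}\theta_k .$$
The definition of $T$ gives
$$\theta_k+\sum_l w_{kl}s_{kl}=1. \tag{2}$$

**Proposition 1.** *If $I_j=\Psi_j(I)$, then $\nu_j+\sum_k s_{kj}=1$ and $\nu_j(\nu_j+\bar\theta_j)\ge1/\Lambda$.*

*Proof.* The first claim is immediate. By the Cauchy–Schwarz inequality,
$$I_j^2\le\Big(n_j+\sum_k g_{kj}c_kp_k^2\Big)\Big(n_j+\sum_k \frac{g_{kj}}{c_k}\Big)\le I_j(\nu_j+\bar\theta_j)\,\Lambda n_j .\qquad\blacksquare$$

### C. Distributed Algorithms

Users $i$ and $j$ are *neighbors* in the physical graph if $g_{ij}+g_{ji}>0$. Let $d$ be the distance in this graph, and let $B(i,r)$ be the ball of radius $r$ around $i$.

Initially, a user knows its own parameters, the gains and ties on its incident edges, and the numbers $N$, $\Lambda$, $\delta$. In each round it exchanges arbitrary messages with its neighbors. Local computation is unrestricted. After $r$ rounds, the output of user $i$ thus depends only on the initial data in $B(i,r)$.

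**Definition 2.** An algorithm is *$\varepsilon$-accurate* if every user $i$ outputs a power $p_i$ with $|\ln(p_i/p_i^*)|\le\varepsilon$, where $p^*$ is the SNE.

Our lower bounds also hold for randomized algorithms in which each user succeeds with probability above $1/2$.

## IV. Power Control with Arbitrary Social Ties

### A. Convergence Time of Best Response

A *sweep* is a period in which every user updates at least once. A simultaneous sweep takes two rounds, one to announce powers and one to report interference.

**Theorem 1.** *Every network with interference level at most $\Lambda$ has a unique SNE $p^*$. For $0<\varepsilon\le1$, best response updates started from $p=0$ satisfy $e^{-\varepsilon}p^*\le p\le p^*$ after $1+\lceil3\sqrt\Lambda\ln(4/\varepsilon)\rceil$ sweeps.*

The proof is in Appendix A. The bound is independent of the network size and of the ties.

### B. Lower Bound for All Distributed Algorithms

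**Theorem 2.** *Let $\Lambda\ge10^5$, $0<\varepsilon\le\ln2$ and $K=\lfloor\sqrt\Lambda\ln(1/\varepsilon)/400\rfloor\ge1$. Every $\varepsilon$-accurate algorithm needs at least $2K$ rounds on some network with $3K+1$ users and interference level at most $\Lambda$. The ties of this network are symmetric and lie in $\{0,1\}$. Each user has at most two friends and at most four neighbors.*

The proof is in Appendix B. All friends in this network are neighbors, so messages along social edges would not help. By Theorems 1 and 2, no pricing scheme, momentum term or other local mechanism improves the worst case of best response by more than a constant factor.

## V. Power Control with Nearly Uniform Social Ties

### A. Algorithm Design Principles

Best response can be slow even when all ties equal $1$. Fix $\eta\le1$ and take four users. Users 1 and 2 have cost $\eta$, and each has unit gain to receivers 3 and 4, whose noise is $\eta$. All other cross gains vanish, so $\Lambda=1+2/\eta^2$.

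By (1), the best response of user 1 or 2 to the other's power $p'$ is below $p'+\eta$. Their common SNE power solves $p(\eta+2p)=1$, so it is at least $1/2$. Starting from zero, they therefore need $\Omega(\sqrt\Lambda)$ updates to come within a factor of two.

Faster algorithms nevertheless exist when the spread is small. The first step is to compare two equilibria without any approximation.

**Lemma 1.** *Let $I,I'$ be positive vectors, and let primes mark quantities derived from $I'$. Put*
$$u_j=\frac{I_j-I_j'}{\sqrt{I_jI_j'}},\qquad a_{kj}=\sqrt{s_{kj}s'_{kj}},\qquad P_{jl}=\sum_k a_{kj}w_{kl}a_{kl}.$$
*Then $P_{lj}\ge(1-\delta)P_{jl}$, and $P_{jl}=0$ unless $d(j,l)\le2$. If $I_j=\Psi_j(I)$ and $I'_j=\Psi_j(I')$, then*
$$u_j=\sum_lP_{jl}u_l,\qquad 1-\sum_lP_{jl}\ge\frac{\max\{1,|u_j|\}}{\sqrt{2\Lambda}} .$$

So $P$ describes a nearly reversible walk, which is absorbed faster where the equilibria differ more. The second step limits how far such a walk can travel.

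**Lemma 2.** *Let $V$ be a set of at most $N$ points with a metric $d$. Let $P$ be a nonnegative matrix on $V$ with row sums at most $1$. Suppose that $P_{jl}\le e^\gamma P_{lj}$ for some $\gamma\ge0$, and that $P_{jl}=0$ unless $d(j,l)\le2$. Write $(Lf)_j=\sum_{l\in V}P_{jl}(f_j-f_l)$. For every $\kappa>0$ and $o\in V$ there is a function $\phi\ge0$ with*
$$\kappa\phi+L\phi\ge0,\qquad |\phi_j-d(o,j)|\le R(\kappa):=\frac\gamma\kappa+\sqrt{\frac{2\ln N}{\kappa}}\quad\text{for all }j\in V.$$

Both lemmas are proved in Appendix C. They suggest that a user may ignore the network beyond a certain radius.

> **Algorithm 1** (user $i$, radius $D$).
> 1. Collect the data in $B(i,D+2)$, using $D+2$ rounds.
> 2. Fix $I'_j=n_j$ outside $B(i,D)$. Inside $B(i,D)$, iterate $I'_j\leftarrow\Psi_j(I')$ from $I'=n$ and take the monotone limit.
> 3. Output $T_i(I')$.

### B. Performance Analysis

**Theorem 3.** *For $\delta\le1/2$ and $0<\varepsilon\le1$, Algorithm 1 with a suitable radius*
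$$D=O\Big(\big(\delta\sqrt\Lambda+\Lambda^{1/4}\sqrt{\ln N}\big)\ln(2/\varepsilon)\Big)$$
*is $\varepsilon$-accurate on all $N$-user networks with interference level at most $\Lambda$ and spread at most $\delta$.*

The proof is in Appendix D. Let $r^*(N,\Lambda,\delta)$ be the fewest rounds in which an algorithm can be $(\ln 2)$-accurate on all such networks. The next theorem shows that every term in our upper bounds is needed.

**Theorem 4.** *There is an absolute constant $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$, $N\ge\Lambda^2$ and $\delta\in[0,1]$,*
$$r^*(N,\Lambda,\delta)=\Theta\Big(\min\big\{\sqrt\Lambda,\ \delta\sqrt\Lambda+\Lambda^{1/4}\sqrt{\ln N}\big\}\Big),$$
*with absolute implied constants. The lower bound holds even when all ties are symmetric and lie in $[1-\delta,1]$.*

The proof is in Appendix E. Specializing the theorem compares the ends of the continuum with its interior.

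**Corollary 1.** *Fix $C\ge2$ and $\delta\in(0,1]$, and let $\Lambda\to\infty$ with $\Lambda^2\le N\le\Lambda^C$. The worst-case number of rounds for factor-two accuracy is:*

| Ties | Rounds |
|---|---|
| all equal to $0$ (non-cooperative game) | $0$ |
| all equal to $1$ (NUM) | $\Theta(\Lambda^{1/4}\sqrt{\ln\Lambda})$ |
| arbitrary in $[1-\delta,1]$ | $\Theta(\sqrt\Lambda)$ |

## VI. The Equilibrium at High SNR

We now ask whether the closed form of [1, Theorem 6] could extend to many users, at least at high SNR. A *unit network* has $g_{ij}\in\{0,1\}$, $h_i=n_i=1$ and $c_i=1/\rho$. Thus $\rho$ is the SNR of a selfish user.

The problem PosSLP asks whether the integer computed from $1$ by a given straight-line program over $+,-,\times$ is positive. No polynomial-time algorithm is known for it, and comparing sums of square roots reduces to it [16].

**Theorem 5.** *From a straight-line program one can construct in polynomial time a unit network and a user $o$ with the following properties. The ties are symmetric and lie in $\{0,1\}$, each user has at most three friends, and*
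$$\lim_{\rho\to\infty}\frac{\ln p_o^*}{\ln\rho}=\begin{cases}1&\text{if the program's value is positive,}\\0&\text{otherwise.}\end{cases}$$

The proof is in Appendix F. Any description of the multi-user SNE that yields this exponent in polynomial time would place PosSLP in P.

## VII. Further Discussion

Our results have four limitations.

1. The round lower bounds concern distance to the SNE. They do not concern the weaker requirement that no user can gain much by deviating.
2. Gains may be zero, and messages travel only between interfering users. A central controller is outside the model.
3. The hard networks use general gains, as [1, Sec. V-A] permits. We do not claim that planar path loss realizes them.
4. Algorithm 1 uses large messages. We do not know whether short messages can achieve the bound of Theorem 3.

## VIII. Conclusion

For arbitrary ties, the best response scheme of [1] is optimal in the worst case, up to a constant factor. For factor-two accuracy in large networks, Theorem 4 determines the order of the best possible speedup. That speedup is controlled by how equally each user treats those it disturbs.

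## Appendix A. Proof of Theorem 1

The sequence $I^0=n$, $I^{t+1}=\Psi(I^t)$ is nondecreasing and bounded, so it converges to a fixed point. Let $I^*$ be any fixed point, with $p^*=T(I^*)$ and associated quantities $\theta,\nu,\bar\theta$. Then $I^t\le I^*\le\Lambda n$.

Suppose that $I\ge\lambda I^*$ with $0<\lambda\le1$. Then
$$T_k(I)\ge\frac{\lambda p_k^*}{1-(1-\lambda)\theta_k}\ge\lambda p_k^*\big(1+(1-\lambda)\theta_k\big). \tag{3}$$
Summing gives $\Psi_j(I)/I_j^*\ge\lambda+(1-\lambda)(\nu_j+\lambda\bar\theta_j)$. By Proposition 1,
$$(\nu_j+\lambda\bar\theta_j)^2\ge\nu_j\cdot\lambda(\nu_j+\bar\theta_j)\ge\lambda/\Lambda .$$
Hence
$$\Psi(I)\ge\big(\lambda+(1-\lambda)\sqrt{\lambda/\Lambda}\big)I^*. \tag{4}$$

Let $z_0=\Lambda^{-1/2}$ and $z_{t+1}=z_t+(1-z_t)/(3\sqrt\Lambda)$. Each increment is at most $z_t/3$, so
$$z_{t+1}^2\le z_t^2+(1-z_t^2)z_t/\sqrt\Lambda .$$
By (4) and induction, $I^t\ge z_t^2I^*$. Also $1-z_t\le e^{-t/(3\sqrt\Lambda)}$. Thus $I^t\to I^*$, which proves uniqueness. For $t\ge3\sqrt\Lambda\ln(4/\varepsilon)$ we have $z_t^2\ge1-\varepsilon/2\ge e^{-\varepsilon}$.

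Best responses are monotone, so the profile started from $0$ never decreases and stays below $p^*$. When user $i$ moves from $p_i$ to $q\ge p_i$, equation (1) gives
$$q=T_i(I(q,p_{-i}))\ge T_i(I(p)).$$
By induction, $p\ge T(I^t)$ after $t+1$ sweeps. By (3), $T(I^t)\ge z_t^2p^*$. ∎

## Appendix B. Layered Networks and Proof of Theorem 2

Put $\eta=\Lambda^{-1/2}$. A *layered network* has user sets $X_0,\dots,X_K$ of sizes $m_k$, and user sets $Y_0,\dots,Y_{K-1}$ of sizes $y_k$.

- Each receiver in $Y_k$ has noise $\eta$. For $k'\in\{k,k+1\}$, it has gain $(1-\eta)/(2m_{k'})$ from every transmitter in $X_{k'}$. All other cross gains are zero.
- Ties are symmetric. They equal $1$ between $X_k$ and $Y_k$, and $w$ between $X_{k+1}$ and $Y_k$. Other ties do not enter (1).
- Users in $X_k$ have cost $c_k$. All remaining costs, noises and direct gains equal $1$.

Users in $Y_k$ disturb nobody, so they transmit at power $1$. Put $A_k=wy_{k-1}/m_k$ and $B_k=y_k/m_k$, with $y_{-1}=y_K=0$.

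**Lemma 3.** *Let $0<v\le1$, $\eta\le v/300$, $0<\varepsilon\le\ln2$ and $1\le K\le v\ln(1/\varepsilon)/(400\eta)$. Suppose that $A_K\le1/2$ and that, for $k<K$,*
$$A_k\le(1-v)B_k,\qquad 2-2\eta\le A_k+B_k\le2 .$$
*Then there are two choices of costs, both with interference level at most $\Lambda$, such that no algorithm with fewer than $2K$ rounds is $\varepsilon$-accurate on both.*

*Proof.* Suppose all users in $X_k$ transmit at power $p_k=1+q_k$. Interference plus noise in $Y_k$ is
$$I_k=\eta+(1-\eta)(p_k+p_{k+1})/2 .$$
The layers $X_k$ and $X_{k+1}$ contribute the shares $\ell_k=(1-\eta)p_k/(2I_k)$ and $\ell_k'=1-\ell_k-\eta/I_k$. Equation (1) becomes
$$c_kp_k+A_k\ell'_{k-1}+B_k\ell_k=1. \tag{5}$$

For $k<K$, set $c_k=1-(1-\eta)(A_k+B_k)/2$, which lies in $[\eta,2\eta]$. Note that $B_k\ge1/2$. With $e_k=(1-\eta)/2-\ell_k$, equation (5) and the definitions read
$$B_ke_k=c_kq_k+A_k\big(e_{k-1}+\eta(1-1/I_{k-1})\big), \tag{6}$$
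$$I_k=\frac{p_k}{1-2e_k/(1-\eta)},\qquad q_{k+1}-q_k=\frac{2(I_k-p_k+\eta q_k)}{1-\eta}. \tag{7}$$
For $k=0$ the term containing $A_0=0$ is absent.

Choose $q_0\in\{0,5\varepsilon\}$ and solve (6)–(7) from left to right. We show by induction that $q_k$ is nondecreasing and that
$$q_k\le q_0e^{400\eta k/v}\le5\quad(k\le K),\qquad 0\le e_k\le5\eta q_k/v\quad(k<K).$$

Monotonicity up to index $k$ gives $0\le1-1/I_{k-1}\le q_k$. So (6) yields
$$0\le e_k\le(1-v)e_{k-1}+5\eta q_k\le5\eta q_k/v\le1/12 .$$
Since $p_k\le6$, the first identity in (7) gives $0\le I_k-p_k\le24e_k$. The second then gives $0\le q_{k+1}-q_k\le400\eta q_k/v$. This completes the induction.

Finally, choose $c_K=(1-A_K\ell'_{K-1})/p_K\ge1/12$. Now (5) holds in every layer, so the constructed profile is the SNE. All costs $c_k$ are at least $\eta$, so the interference level is at most $\eta^{-2}=\Lambda$.

The two networks differ only in $c_K$. The SNE power in $X_0$ is $1$ in one network and $1+5\varepsilon>e^{2\varepsilon}$ in the other, so no output is $\varepsilon$-accurate for both. The distance from $X_0$ to $X_K$ is $2K$. With fewer rounds, a user in $X_0$ has the same output distribution in both networks. ∎

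For Theorem 2, take $m_k=1$, $y_k=2$, $w=0$ and $v=1$, and set all other ties to $0$. Then $A_k=0$ for all $k$ and $B_k=2$ for $k<K$, so Lemma 3 applies. ∎

## Appendix C. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A nonzero term of $P_{jl}$ requires $g_{kj},g_{kl}>0$. This gives the first two claims.

By the definition of $T$,
$$p_k-p_k'=p_kp_k'\sum_lw_{kl}g_{kl}\frac{I_l-I_l'}{I_lI_l'}=\sqrt{p_kp_k'}\sum_lw_{kl}a_{kl}u_l .$$
Substituting into $I_j-I_j'=\sum_kg_{kj}(p_k-p_k')$ gives $u_j=\sum_lP_{jl}u_l$.

Now use $a_{kj}\le(s_{kj}+s'_{kj})/2$, identity (2) and Proposition 1:
$$\sum_lP_{jl}\le\sum_k\frac{s_{kj}+s'_{kj}}2\Big(1-\frac{\theta_k+\theta_k'}2\Big)\le1-\frac{\nu_j+\nu_j'}2-\frac{\bar\theta_j}4 .$$
Therefore
$$1-\sum_lP_{jl}\ge\frac{\nu_j'}2+\frac{\nu_j+\bar\theta_j}4\ge\sqrt{\frac{\nu_j'(\nu_j+\bar\theta_j)}2}\ge\sqrt{\frac{I_j/I_j'}{2\Lambda}} .$$
The same bound holds with $I$ and $I'$ exchanged. The larger of $\sqrt{I_j/I_j'}$ and its reciprocal is at least $\max\{1,|u_j|\}$. ∎

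**Proof of Lemma 2.** The matrix $Q=\mathrm{Id}-L$ is stochastic, and hence so is
$$G=\kappa(\kappa\,\mathrm{Id}+L)^{-1}=\sum_{t\ge0}\kappa(1+\kappa)^{-t-1}Q^t .$$
Let $\phi=G\,d(o,\cdot)$. Then $\phi\ge0$ and $\kappa\phi+L\phi=\kappa\,d(o,\cdot)\ge0$.

Fix $a\in V$, and let $\mu$ be row $a$ of $G$. The support of $P$ is symmetric, so $\mu$ is positive exactly on the connected component of $a$. All sums below are over this component.

For each unordered pair $\{j,l\}$ of distinct points with $P_{jl}>0$, put $x=\mu_jP_{jl}$ and $x'=\mu_lP_{lj}$. Let $J=\sum_{\{j,l\}}|x-x'|$. For every function $f$,
$$\sum_{\{j,l\}}(x-x')(f_j-f_l)=\sum_j\mu_j(Lf)_j=\kappa\Big(f_a-\sum_j\mu_jf_j\Big). \tag{8}$$

Take $f=\ln\mu$. The right side of (8) is at most $\kappa\ln N$, because $\ln\mu_a\le0$ and $\mu$ has entropy at most $\ln N$. Since $|\ln(P_{jl}/P_{lj})|\le\gamma$, we obtain
$$\sum_{\{j,l\}}(x-x')\ln(x/x')\le\kappa\ln N+\gamma J .$$

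The logarithmic mean is at most the arithmetic mean, so
$$(x-x')^2\le\tfrac12(x+x')\,(x-x')\ln(x/x').$$
Also $\sum_{\{j,l\}}(x+x')\le1$. The Cauchy–Schwarz inequality now gives $J^2\le(\kappa\ln N+\gamma J)/2$, and hence
$$J\le\gamma/2+\sqrt{\kappa\ln N/2}.$$
Finally, (8) with $f=d(o,\cdot)$ gives $|\phi_a-d(o,a)|\le2J/\kappa\le R(\kappa)$. ∎

## Appendix D. Proof of Theorem 3

Fix a user $i$ and put $V=B(i,D)$. Apply Lemma 1 to $I^*$ and the vector $I'$ of Algorithm 1. Both lie between $n$ and $\Lambda n$, so $|u|\le\sqrt\Lambda$. Both satisfy the fixed point equation on $V$. The restriction of $P$ to $V$ therefore satisfies the hypotheses of Lemma 2 with $\gamma=-\ln(1-\delta)\le2\delta$. Whenever $B(j,2)\subseteq V$, Lemma 1 gives
$$(L|u|)_j\le-\frac{\max\{1,|u_j|\}}{\sqrt{2\Lambda}}\,|u_j| . \tag{9}$$

*Claim.* Suppose that $|u|\le M$ on $B(i,s)$, where $s\le D$. Put $\kappa=\max\{1,M/4\}/\sqrt{2\Lambda}$ and $R=R(\kappa)$. Then $|u|\le M/2$ on $B(i,s-5R-2)$.

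To prove this, fix $o$ in the smaller ball and take $\phi$ from Lemma 2. Set
$$\psi=\frac M4+\frac{M\phi}{4R}.$$
Then $\psi_o\le M/2$ and $L\psi\ge-\kappa\psi$. Moreover, $\psi_j\ge M$ whenever $d(o,j)\ge5R$.

Suppose that $|u|-\psi$ has a positive maximum over $B(o,5R+2)$, attained at $j$. Then $d(o,j)<5R$ and $|u_j|>M/4$. The ball $B(j,2)$ lies in $B(o,5R+2)$, so maximality gives $(L(|u|-\psi))_j\ge0$. But (9) gives
$$(L(|u|-\psi))_j\le-\kappa(|u_j|-\psi_j)<0 .$$
This is a contradiction. Hence $|u_o|\le\psi_o\le M/2$, which proves the claim.

Apply the claim with $M=\sqrt\Lambda,\sqrt\Lambda/2,\dots$ until the bound is at most $\varepsilon$. Put
$$R_*=R\big(1/\sqrt{2\Lambda}\big)=O\big(\delta\sqrt\Lambda+\Lambda^{1/4}\sqrt{\ln N}\big).$$
In a step with $M\ge4$ we have $R\le R_*\sqrt{4/M}$, and these values sum to at most $4R_*$. There are $O(\ln(2/\varepsilon))$ further steps, each with $R=R_*$. The additive terms $2$ contribute $O(\ln\Lambda+\ln(2/\varepsilon))$, and $\ln\Lambda=O(R_*)$.

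So a radius $D=O(R_*\ln(2/\varepsilon))$ ensures $|u|\le\varepsilon$ on $B(i,1)$. Since $|\ln(I_l^*/I_l')|\le|u_l|$, the output $T_i(I')$ is within a factor $e^\varepsilon$ of $T_i(I^*)=p_i^*$. ∎

## Appendix E. Proof of Theorem 4

The upper bound follows from Theorem 1 and, when $\delta\le1/2$, from Theorem 3.

For the lower bound, put
$$\eta=\Lambda^{-1/2},\quad \beta=\min\{1,\Lambda^{-1/4}\sqrt{\ln N}\},\quad v=\tfrac12\max\{\delta,\beta\},\quad K=\lfloor v\sqrt\Lambda/1200\rfloor .$$
Since $v\ge\Lambda^{-1/4}/2$, the conditions of Lemma 3 on $\eta$ and $K$ hold with $\varepsilon=\ln2$ when $\Lambda$ is large.

Build a layered network with $y_0=\lceil2/\eta\rceil$, in one of two ways.

- If $\delta\ge\beta$, take $w=1-\delta$ and $y_k=y_0$.
- If $\delta<\beta$, take $w=1$ and $y_k=\lceil(1+\beta)y_{k-1}\rceil$.

In both cases $wy_{k-1}\le(1-v)y_k$ for $k<K$. Set
$$m_k=\lceil(wy_{k-1}+y_k)/2\rceil\quad(k<K),\qquad m_K=2y_{K-1},$$
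and let all other ties equal $1$. Since $m_k\ge1/\eta$, the conditions on $A_k$ and $B_k$ hold.

The network has at most $(2K+2)y_{K-1}$ users. In the first case this is $O(\Lambda)$. In the second case $y_{K-1}\le(y_0+K)e^{\beta K}$, and $\beta K\le\beta^2\sqrt\Lambda/2400\le\frac14\ln N$. So in both cases there are $O(\Lambda N^{1/4})=O(N^{3/4})$ users, which is at most $N$ for large $\Lambda$. Add users with no cross gains to reach exactly $N$.

Lemma 3 gives $r^*\ge2K=\Omega((\delta+\beta)\sqrt\Lambda)$, which implies the stated bound. ∎

## Appendix F. Proof of Theorem 5

**Gates.** A gate of type $(q,t)\in\{(2,1),(3,1),(3,2)\}$ consists of $t$ active users and $q$ listeners. Each active user and each listener of the gate are friends, and there are no other ties. The gate's *output* is the total power of its active users.

The receiver of listener $j$ hears the gate's own active users and those of one other gate, whose output we call $x_j$. There are no other cross gains. By uniqueness and symmetry, the active users of a gate have equal SNE powers. By (1), the output $y$ therefore solves
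$$\frac y\rho+\sum_{j=1}^q\frac{y}{y+1+x_j}=t. \tag{10}$$
The *ideal* gate solves $\sum_jy/(y+x_j)=t$ instead. It is homogeneous of degree one, and it has three further properties.

- Type $(2,1)$ outputs $\sqrt{x_1x_2}$.
- On three equal inputs, type $(3,1)$ halves the input and type $(3,2)$ doubles it.
- Inverting the inputs and the output exchanges types $(3,1)$ and $(3,2)$.

**Arithmetic with ideal gates.** Consider acyclic circuits with one input $x$. Represent a real number $v$ by two wires carrying $xe^v$ and $xe^{-v}$. The properties above provide the constants $0$ and $\ln2$, negation, and the average of two numbers.

On the inputs $(xe^v,xe^{-v},x)$, type $(3,1)$ outputs $xe^{-\varphi(v)}/2$, where $Z=e^{-\varphi(v)}$ is the positive root of
$$Z^3+(1+2\cosh v)Z^2=4 .$$
Type $(3,2)$ then outputs $2xe^{\varphi(v)}$. After doubling and halving, we obtain a representation of $\varphi(v)$.

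The function $\varphi$ is even and analytic, with $\varphi(v)=v^2/9+O(v^4)$. For $v\ne0$ we have $Z<1$, so $4\le(2+2\cosh v)Z^2$. Thus $0<\varphi(v)\le\ln\cosh(v/2)\le v^2/8$. Applying $\varphi$ to $\ln2$ a total of $r$ times gives a number $\sigma_0\in(0,2^{-2^r}]$. For $|v|,|v'|\le1$ we can also represent
$$\tfrac12\Big[\varphi\big(\tfrac{v+v'}2\big)-\varphi\big(\tfrac{v-v'}2\big)\Big]=\frac{vv'}{18}+O\big(\max\{|v|,|v'|\}^4\big). \tag{11}$$

**Simulating a program.** Replace the program's value $z$ by $2z-1$, so that it is nonzero. Suppose the resulting program has $k$ steps. All its intermediate values are at most $H=2^{2^k}$ in absolute value.

We keep registers for $0$, $1$ and all intermediate values. After step $j$, a register for the integer $z$ holds an approximation of $\sigma_jz$. Initially the registers hold $0$ and $\sigma_0$.

- For an addition or subtraction, use an average, with a negation if needed. Average every old register with $0$, and set $\sigma_j=\sigma_{j-1}/2$.
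- For a multiplication, use (11). Multiply every old register by the register for $1$ in the same way, and set $\sigma_j=\sigma_{j-1}^2/18$.

Let $E_j$ be the largest value of $|v/\sigma_j-z|$ over all registers after step $j$, where $v$ is the number held for $z$. Then $E_0=0$. As long as $E_{j-1}\le1$ and $2H\sigma_0\le1$, equation (11) gives
$$E_j\le3HE_{j-1}+O(H^4\sigma_0^2).$$
Hence $E_j=O((3H)^{k+4}\sigma_0^2)<1$ for all $j\le k$, provided that $r=2k+C$ with a large absolute constant $C$.

The output register therefore holds a number $v_{\rm out}\ne0$ with the sign of the program's value. The circuit has $O(k^2)$ gates.

**Closing the loop.** Feed the wire $xe^{v_{\rm out}}$ into both inputs of a final gate of type $(2,1)$. Let $o$ be its active user, and use its output as the circuit input $x$. This defines the network.

Let $F_\rho(x)$ be the output of the acyclic circuit when every gate obeys (10). Then $p_o^*=F_\rho(p_o^*)$. The solution of (10) is increasing in the inputs. Multiplying all inputs by $\lambda>1$ multiplies it by less than $\lambda$. Hence $F_\rho(x)/x$ is strictly decreasing.

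Fix $\tau\in(0,1)$ and put $x=\rho^\tau$. Express all inputs and outputs in (10) in units of $x$. As $\rho\to\infty$, the cost and noise terms vanish, and the root converges to that of the ideal gate. By induction over the gates,
$$F_\rho(\rho^\tau)/\rho^\tau\to e^{v_{\rm out}} .$$
For large $\rho$, it follows that $p_o^*>\rho^\tau$ if $v_{\rm out}>0$, and $p_o^*<\rho^\tau$ if $v_{\rm out}<0$. Equation (1) also gives $1/3\le p_o^*\le\rho$ for $\rho\ge1$. Since $\tau$ is arbitrary, the theorem follows. ∎
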